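# Counting Jumps in Regression Curves of Unknown Smoothness: The Exact Price of Adaptation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Zou and Qiu proved that a sample-splitting criterion selects the number of jumps in a piecewise twice differentiable curve consistently, provided that its bandwidth suits the unknown jump distances and magnitudes. We determine what is possible when neither these quantities nor the smoothness of the curve is known. Over a family of Hölder classes, consistent counting is governed by two conditions, both sharp. The jumps must exceed the oracle boundary of their own class, with its exact constant. They must also dominate the pointwise estimation rate of the roughest class, with no logarithmic factor. One estimator attains both conditions. It uses no bandwidth matched to the curve, no variance estimate and no bound on the number of jumps, and it needs only finite noise variance.

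*Keywords:* Adaptation; Jump regression; Minimax boundary; Sample-splitting; Selection consistency.

## 1 Introduction

Consider the model

$$Y_i=f(i/n)+\varepsilon_i,\qquad i=1,\dots,n,$$

where $f$ is smooth except for $J^*$ jumps, of magnitudes at least $\delta$ and at distances at least $\Delta$. The aim is to find $J^*$.

Xia and Qiu (2015) proposed an information criterion for this purpose. Wang, Zou and Qiu (2022) replaced the penalty by the order-preserved sample-splitting of Zou, Wang and Li (2020). Their Theorem 1 gives selection consistency for piecewise twice differentiable curves and noise with at least three moments, if the bandwidth $h$ satisfies

$$nh^5/\log n\to0,\qquad \Delta/h\to\infty,\qquad \delta\sqrt{nh/\log n}\to\infty. \tag{1}$$

The proof also takes $nh$ of polynomial order, and the slopes and jumps bounded. They left open whether the conditions on $\Delta$ and $\delta$ can be relaxed.

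For piecewise constant signals, Verzelen et al. (2023) found conditions of optimal order, and Pein and Shah (2021) analysed cross-validation. For smooth backgrounds, Jia and Zhang (preprint) combine local linear screening with multiple testing. Wu and Zhou (2024) allow non-stationary dependent errors and scan a range of bandwidths, the largest of which must be below the jump distance and have negligible bias. Bibinger, Jirak and Vetter (2017) obtained minimax rates for detecting a jump in a volatility of given regularity.

These results do not say what is lost when the smoothness is unknown. Near the detection boundary, bias and noise have the same order, so the best kernel, bandwidth and threshold all depend on the smoothness. We show that they can be chosen from the data at no first-order cost, down to a floor that no estimator can pass. Theorem 1 gives the estimator's guarantee, and Theorem 2 shows that the guarantee is sharp.

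Throughout, $a_n\asymp b_n$ means that $a_n/b_n$ stays between two positive constants.

## 2 Methodology

### 2.1 Curves and the oracle boundary

Let $\beta>0$ and $d=\lceil\beta\rceil-1$. A function $g$ is *$(\beta,L)$-smooth* on an interval if $|g^{(d)}(s)-g^{(d)}(t)|\le L|s-t|^{\beta-d}$ there. Such a function extends to $\mathbb R$ with the same $L$. Put

$$N=N(\beta,L)=(nL^2)^{1/(2\beta+1)},$$

so that $\sqrt{N/n}$ is the pointwise estimation rate. Since $L$ is only an upper bound, we always take $N\ge1$.

For $1\le J\le n$, the class $\mathcal F(\beta,L,\delta,\Delta,J)$ consists of the right-continuous curves on $[0,1]$ with the following properties.

* There are $0\le J^*\le J$ jumps $t_1<\dots<t_{J^*}$, with sizes $\delta_j$ satisfying $|\delta_j|\ge\delta$.
* With $t_0=0$ and $t_{J^*+1}=1$, all distances $t_{j+1}-t_j$ are at least $\Delta$.
* Each piece is $(\beta,L)$-smooth. If $\beta>1$, its slope is also at most $\sqrt{nN}/(\log n)^4$ in absolute value.

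The slope bound diverges, and derivatives may change at the jumps.

Call a pair $(f,g)$ *admissible* if $g$ is $(\beta,1)$-smooth on $\mathbb R$, $f$ is $(\beta,1)$-smooth on $(-\infty,0)$ and on $[0,\infty)$, and $f(0)-f(0-)=1$. Let $E_\beta=\inf\int(f-g)^2$ over admissible pairs. With $\sigma^2$ the noise variance, define the *oracle boundary*

$$\delta^\circ=\delta^\circ(\beta,L,J)=L^{\frac1{2\beta+1}}\Big(\frac{\sigma^2z^2}{E_\beta\, n}\Big)^{\frac\beta{2\beta+1}},\qquad z=\sqrt{2\log N}+\sqrt{2\log J}. \tag{2}$$

The form of $z$ is familiar from support recovery (Butucea et al., 2018), and $E_\beta$ is an optimal recovery constant in the sense of Donoho (1994).

For $\beta=2$ the constant can be evaluated. Gao (2018, Theorems 3–4) minimized $\int u^2$ over functions with a unit jump at zero and a $2$-Lipschitz derivative on each side. The minimum is $I^*/4$ with $I^*\approx0.26672$, and the minimizer is odd. Every admissible difference $f-g$ is such a function, and the minimizer is the difference of the admissible pair $(\mathbb I_{[0,\infty)}\pm u)/2$. Hence $E_2=I^*/4$.

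### 2.2 The estimator

There are three inputs:

* an integer $R$ that bounds the smoothness order;
* a roughness ceiling $\bar N\in[n^{c_0},n^{1-c_0}]$, for some fixed $c_0\in(0,1/2]$;
* an integer $q\ge5$ with $q\to\infty$ and $q=O(\log\log n)$.

**Splitting.** Let $m=q\lceil(\log n)^2/q\rceil$ and $b=m/n$. The *blocks* are the intervals $((k-1)b,kb]$, $k\le n/m$. In each block compute three summaries:

* $U$, the mean of the $Y_i$ with $i\equiv1\pmod q$;
* $V$, the mean of the $Y_i$ with $i\equiv2\pmod q$;
* $Z$, the mean of the remaining $Y_i$ after clipping them to within $\sqrt m$ of their lower median.

We regard $Z,U,V$ as step functions, constant on blocks. They are independent. For a kernel $\psi$ on $[-1,1]$, write

$$D_\psi^g(x,w)=\int_{-1}^1\psi(u)g(x+wu)\,du .$$

**Ranking.** A *window* is an interval $(x-w,x+w]$ such that $x$ and $w$ are multiples of $b$, $nw\ge(\log n)^8$, and its *double* $(x-2w,x+2w]$ is covered by blocks.

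Fix an enumeration of the step functions on $[-1,1]$ with rational values and breakpoints. The first $M=\lfloor q^{1/3}\rfloor$ of them form the *dictionary*. For each $\psi$ in it, sort the windows satisfying

$$T_\psi(x,w):=\sqrt{nw/\log(1/w)}\;|D_\psi^Z(x,w)|>1$$

by increasing $w$, breaking ties from left to right. Retain a window if its double is disjoint from the doubles of those already retained. This gives $M$ ordered *lists*.

**Voting.** Let $K$ be the Legendre polynomial of degree $R$. For a listed window with centre $x^{(0)}$ and half-width $w^{(0)}$, put $w^{(k)}=2^{1-k}w^{(0)}/q$ for $k\ge1$. Let $\ell$ be the first $k\ge1$ with $w^{(k)}\le1/\bar N$. For $k=1,\dots,\ell$, let $x^{(k)}$ be the smallest maximizer of

$$|D_K^U(x,w^{(k)})|\quad\text{over real }x\text{ with }|x-x^{(k-1)}|\le w^{(k-1)}+w^{(k)} .$$

The window is *confirmed* if $\sqrt{nw^{(\ell)}}\,|D_K^V(x^{(\ell)},w^{(\ell)})|>q$. Since $w^{(0)}+2\sum_{k\ge1}w^{(k)}<2w^{(0)}$, this vote uses only data in the double of the window.

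**Selecting.** Let $\mathcal B$ be an initial segment of a list, possibly empty. Every list, including that one, raises *objections* to $\mathcal B$ as follows. Go through its windows $W$ in order.

* If the double of $W$ meets no member of $\mathcal B$, then $W$ alone is an objection.
* Otherwise assign $W$ to the widest member $B$ that its double meets, taking the leftmost in case of a tie. Discard $W$ if it is wider than $B$.
* The undiscarded windows assigned to the same $B$ are paired as they arrive: first with second, third with fourth, and so on. Each pair is an objection.

Objections are ordered by time of completion, and one is *sustained* if all its windows are confirmed. The list *refutes* $\mathcal B$ if, for some $l\ge1$, it has at least $l$ objections and more than half of the first $l$ are sustained. The estimator is

$$\widehat J=\min\{|\mathcal B|:\ \mathcal B\text{ is an initial segment that no list refutes}\},$$

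with $\widehat J=0$ if there is no such segment.

The narrowest-first order is due to Baranowski, Chen and Fryzlewicz (2019), and scale-dependent thresholds go back to Dümbgen and Spokoiny (2001). Validating ranked candidates on held-out data is the idea of Wang et al. (2022). Refining a location in stages follows Gijbels, Hall and Kneip (1999), and selection by pairwise tests is in the spirit of Birgé (2006).

The point of the present combination is that one list ranks all true jumps first. Each vote then needs only a vanishing error probability, however many jumps there are. This is why a vanishing fraction of the data suffices for validation, and why no logarithm is paid.

## 3 Assumptions and main results

The quantities $L,\delta,\Delta,J$ may depend on $n$.

**Assumption 1** (*Noises*). The $\varepsilon_i$ are i.i.d. from a fixed law with mean zero and variance $\sigma^2\in(0,\infty)$.

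**Assumption 2** (*Smoothness*). The order $\beta\in(0,R]$ is fixed, and $N(\beta,L)\le\bar N$.

**Assumption 3** (*Jump magnitudes*). (a) $\delta\ge(1+\tau)\delta^\circ(\beta,L,J)$ for a fixed $\tau\in(0,1]$; (b) $n\delta^2\ge q^4\bar N$.

**Assumption 4** (*Jump distance*). $n\delta^2\Delta\ge C_0\log n$ and $n\Delta\ge(\log n)^{10}$.

**Theorem 1.** *There is a constant $C_0=C_0(\beta,\tau,\sigma,c_0)$ such that, under Assumption 1,*

$$\sup\Pr(\widehat J\ne J^*)\to0 .$$

*The supremum is over all $(L,\delta,\Delta,J)$ satisfying Assumptions 2–4 and all $f\in\mathcal F(\beta,L,\delta,\Delta,J)$.*

The same estimator serves every $\beta\in(0,R]$, every $\tau$ and every noise law.

To compare with Wang et al. (2022), let $\beta=R=2$, let $L$ be fixed, and take $\bar N=n^{1/5}(\log n)^{1/2}$. Then Assumption 2 holds for large $n$, and 3(b) follows from 3(a). If any bandwidth with $nh$ of polynomial order satisfies (1), then

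$$\delta/\delta^\circ\to\infty\quad\text{and}\quad n\delta^2\Delta/\log n\to\infty .$$

So Theorem 1 covers their setting without being given that bandwidth. It replaces both divergences by constants, lowers three moments to two, and allows unbounded jumps. For bounded $J$, Assumption 3(a) asks only that $\delta$ exceed, by a fixed factor,

$$\delta^\circ\approx2.05\,L^{1/5}(\sigma^2\log n/n)^{2/5}.$$

We now turn to sharpness. Let $\Theta_n$ be any set of pairs $\theta=(\beta,L)$ whose orders lie in a fixed finite set. Suppose that $\bar N:=\sup_{\Theta_n}N(\theta)$ lies in $[n^{c_0},n^{1-c_0}]$. Give each $\theta$ its own minimum jump size $\delta(\theta)$, and put

$$\mathcal F_n=\bigcup_{\theta\in\Theta_n}\mathcal F(\theta,\delta(\theta),\Delta,J),\qquad
r_n=\inf_{\Theta_n}\frac{\delta(\theta)}{\delta^\circ(\theta,J)},\qquad
v_n=\inf_{\Theta_n}\frac{n\,\delta(\theta)^2}{\bar N}.$$

**Theorem 2.** *Let $(\log n)/\bar N\le\Delta\le1/4$ and $1\le J\le1/\Delta$.*

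*(i) If $\liminf r_n>1$ and $v_n\to\infty$, then under Assumption 1 the estimator $\widehat J$, with $q$ diverging slowly enough, is uniformly consistent over $\mathcal F_n$.*

*(ii) If $\liminf r_n<1$ or $v_n\not\to\infty$, then no estimator is uniformly consistent over $\mathcal F_n$, even for Gaussian noise with known variance.*

A one-point $\Theta_n$ shows that $\delta^\circ$ is the boundary for known smoothness. Two other cases display the price of adaptation.

* **Unknown constant.** For a given $\beta$, the oracle boundary is attainable simultaneously for all $L\in[\underline L,\bar L]$ if and only if $\bar L/\underline L=o\{(\log n)^\beta\}$. Otherwise no constant multiple of it is attainable.
* **Unknown order.** For fixed $L$, let $\beta_0$ be the smallest order allowed. The oracle boundary is attained at $\beta_0$. For every smoother class, the exact requirement is $\delta\,n^{\beta_0/(2\beta_0+1)}\to\infty$. Relative to the boundary of the roughest class, adaptation therefore removes the whole logarithmic factor and nothing more.

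The first part of Assumption 4 is also of the right order. Under 3(b), it can fail for large $n$ only if $\Delta\le(\log n)/\bar N$, and then $\log(1/\Delta)\asymp\log n$. If $n\Delta\to\infty$ and $n\delta^2\Delta\le\sigma^2\log(1/\Delta)$, a rectangular bump of height $\delta$ and width $\Delta$ at an unknown position is undetectable in Gaussian noise. See Chan and Walther (2013), or apply Lemma 6(i) to disjoint bumps.

We do not optimize $C_0$, decide the case $\liminf r_n=1$, or treat dependent errors. The estimator is an asymptotic construction, and we make no claim about its accuracy in moderate samples.

## 4 Proofs

### 4.1 Proof of Theorem 1

We show that one list begins with exactly the true jumps, that each vote is right with probability $1-O(1/q)$, and that these two facts force $\widehat J=J^*$. Constants $c,C>0$ and $o(1)$ terms do not depend on $(L,\delta,\Delta,J,f)$, and $n$ is taken large.

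The class grows when $L$ increases or $\delta$ decreases, so we may assume

$$N\ge\bar N/\log n,\qquad\delta\le(\log n)^{-4}. \tag{3}$$

Indeed, if $N$ is raised to $\bar N/\log n$, then $n(\delta^\circ)^2=o(\bar N)$, so 3(a) follows from 3(b). Lowering $\delta$ to $(\log n)^{-4}$ preserves Assumption 3 because $\bar N\le n^{1-c_0}$. It preserves Assumption 4 because $n\Delta\ge(\log n)^{10}$.

Let $\mathcal K\subset L^2[-1,1]$ be the subspace orthogonal to $1$ and to $u^i\mathbb I(u\ge0)$ and $u^i\mathbb I(u<0)$ for $1\le i\le d$. For $\psi\in\mathcal K$ put

$$\nu=\|\psi\|_2,\qquad a=\int_0^1\psi,\qquad B_0=\sup_g\int\psi g,\qquad B_1=\sup_{\tilde g}\int\psi\tilde g .$$

Here $g$ ranges over $(\beta,1)$-smooth functions, and $\tilde g$ over continuous functions that are $(\beta,1)$-smooth on each side of zero. After subtracting Taylor polynomials, we may take $|g|,|\tilde g|\le1$ on $[-1,1]$. Thus all four quantities are finite and continuous on $\mathcal K$.

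**Lemma 1.** *The infimum $E_\beta$ is attained and lies in $(0,\infty)$. There are $A\ge1$ and a nonzero rational step function $\psi\in\mathcal K$ such that*

$$a-(B_0+B_1)A^\beta\ge(1-\tau/4)\,\nu\sqrt{E_\beta/A}. \tag{4}$$

*Proof.* Comparing a unit step with a wide smooth ramp gives $E_\beta<\infty$. For $A\ge1$, let $E(A)\le E_\beta$ be the infimum of $\int_{-A}^A(f-g)^2$ over admissible pairs.

Subtract from both members of a pair the Taylor polynomial of $g$ at zero, so that $|g(x)|\le|x|^\beta$. A bound on $\int_{-1}^1(f-g)^2$ then bounds the one-sided Taylor coefficients of $f$. By the Arzelà–Ascoli theorem, any sequence of such pairs has a subsequence converging, locally uniformly on each half-line, to an admissible pair. Hence $E(A)$ is attained, $E(A)\uparrow E_\beta$, and $E_\beta$ is attained. It is positive because $f-g$ has a jump.

The differences $f-g$ form a convex set. The minimizer $u_A$ for $E(A)$ therefore satisfies $\int_{-A}^Au_A(f-g)\ge E(A)$ for every admissible pair. Adding to $f$ any multiple of a function defining $\mathcal K$ preserves admissibility, so $\psi=u_A(A\,\cdot)$ lies in $\mathcal K$. Taking the infimum over pairs gives

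$$a-(B_0+B_1)A^\beta\ge E(A)/A=\nu\sqrt{E(A)/A}.$$

For large $A$, (4) thus holds strictly.

Finally, rational step functions are dense in $\mathcal K$. To see this, approximate in $L^2$ by a rational step function. Then remove its finitely many small rational moments, using fixed rational step functions dual to the constraints. Continuity completes the proof. □

Fix this $\psi$ and $A$, and put $e_n=\sqrt{\bar N/n}/(\log n)^2$.

**Lemma 2.** *With probability tending to one, $Z=f+\text{const}+\xi+\rho$, where*

$$|\rho(t)|\le Ce_n+\sum_j|\delta_j|\,\mathbb I(t\text{ is in the block of }t_j), \tag{5}$$

*and, simultaneously for all windows,*

$$\sqrt{nw}\,|D^\xi_\psi(x,w)|\le\nu\sigma\sqrt{2\log(1/w)}+o(\sqrt{\log n}). \tag{6}$$

*For any prescribed set of at most $J$ windows, (6) also holds with $\log J$ in place of $\log(1/w)$.*

*Proof.* Within one piece, $f$ oscillates by at most $Ce_n$ over a length $b$. For $\beta>1$ this is the slope bound. For $\beta\le1$ it follows from $Lb^\beta\le\sqrt{\bar N/n}\,(\bar Nb)^\beta$.

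The clipped mean is nondecreasing in each observation and translation equivariant. So on a block it differs from $f(t)$ plus the clipped mean of the noise by at most the oscillation of $f$. This gives (5).

Let $m'=m(1-2/q)$. Since $\Pr(|\varepsilon_1|>2\sigma)\le1/4$, Hoeffding's inequality puts all block medians of the noise in $[-2\sigma,2\sigma]$, except with probability $ne^{-m'/8}\to0$. Let $\xi'_k$ be the clipped noise mean of block $k$, computed after projecting the median onto this interval. The $\xi_k'$ are i.i.d. and bounded by $2\sqrt m$.

Each $\xi'_k$ differs from the ordinary noise mean by at most the average of $|\varepsilon_i|\mathbb I(|\varepsilon_i|>\sqrt m/2)$. Put $\alpha_n=\mathbb E\{\varepsilon_1^2\mathbb I(|\varepsilon_1|>\sqrt m/2)\}\to0$. That average has second moment at most $\alpha_n/m'+4\alpha_n^2/m=o(1/m)$. Hence $\sigma_n^2:=m\operatorname{Var}(\xi'_k)\to\sigma^2$.

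Let $\xi$ be the step function with values $\xi'_k-\mathbb E\xi'_k$. For bounded $\phi$, Bernstein's inequality gives

$$\Pr\Big\{\Big|\int\phi\,\xi\Big|>\sigma_n\|\phi\|_2\sqrt{2y/n}+Cm^{3/2}\|\phi\|_\infty\,y/n\Big\}\le2e^{-y}. \tag{7}$$

If $\|\phi\|_\infty\le C/w$, $y\le3\log n$ and $nw\ge(\log n)^8$, the second term is $O\{(nw)^{-1/2}\}$. The function $\phi_{x,w}=w^{-1}\psi\{(\cdot-x)/w\}$ has $L^2$ norm $\nu/\sqrt w$. Taking $y=\log J+\log\log n$ proves the last assertion.

For (6), put $\eta=1/\log n$ and use the net $w'\in(1+\eta)^{\mathbb Z}$, $x'\in\eta w'\mathbb Z$. It has $O\{(\log n)^2\}$ relevant scales, with $O\{(\log n)/w'\}$ points at scale $w'$. So (7) with $y=\log(1/w')+4\log\log n$ gives (6) on the net.

Since $\psi$ is a step function, each window has a neighbouring net point with $\|\phi_{x,w}-\phi_{x',w'}\|_2^2\le C\eta/w$. Apply (7) with $y=3\log n$ to these at most $n^2$ differences. All of them are $O\{(nw)^{-1/2}\}$ with probability tending to one. □

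Between $t_{j-1}$ and $t_{j+1}$ we can write

$$f(t)=g_j(t)+\mathbb I(t\ge t_j)\sum_{i=0}^d\kappa_{ji}(t-t_j)^i, \tag{8}$$

where $g_j$ is $(\beta,2L)$-smooth and $\kappa_{j0}=\delta_j$. Define the strength of the jump at scale $w$ by $s_j(w)=\sum_i|\kappa_{ji}|w^i$. It is nondecreasing in $w$ and at least $\delta$.

**Lemma 3.** *If $C_0$ is large enough, there is a number $w_1\le\Delta/10$ with $Lw_1^\beta\le C\delta$ for which the following holds with probability tending to one. In some list, the first $J^*$ windows have half-widths at most $w_1$ and contain one jump each. If the one containing $t_j$ has half-width $w$, then*

$$nw\,s_j(w)^2\ge c\log n. \tag{9}$$

*Proof.* Put $w_*=A(\delta^\circ/L)^{1/\beta}$. By (2) and (3),

$$Lw_*^\beta=A^\beta\delta^\circ,\qquad\sqrt{nw_*}\,\delta^\circ=\sigma z\sqrt{A/E_\beta},\qquad\log(1/w_*)=\{1+o(1)\}\log N.$$

Let $y=\min(\delta/\delta^\circ,\,2/\sqrt{c_0})\ge1+\tau$ and $w_1=w_*(y\delta^\circ/\delta)^2\le w_*$. Then $nw_1\asymp(\log n)/\delta^2$ and $Lw_1^\beta\le C\delta$.

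Assumption 4 gives $w_1\le\Delta/10$ for large $C_0$. By (3), $nw_1\ge c(\log n)^9$, so rounding $w_1$ down to a multiple of $b$ affects only the $o(1)$ terms below. Assumption 3(b) gives $\sqrt{nw_1}\,e_n\to0$. Also $H:=\log(1/w_1)\asymp\log n$.

By (4),

$$\Gamma:=\sqrt{nw_1}\{a\delta-(B_0+B_1)Lw_1^\beta\}\ge y(1-\tau/4)\nu\sigma z .$$

Put $z_1=\sqrt{2H}+\sqrt{2\log J}$. If $y<2/\sqrt{c_0}$, then $w_1=w_*$ and $z_1=\{1+o(1)\}z$. Otherwise $z_1\le\{1+o(1)\}z/\sqrt{c_0}$. In both cases $\Gamma\ge\{1+\tau/2-o(1)\}\nu\sigma z_1$.

Define

$$\lambda_0=\sqrt{nw_1/H}\,B_0Lw_1^\beta+\sqrt2\,\nu\sigma,$$

$$\lambda_1=\sqrt{nw_1/H}\,(a\delta-B_1Lw_1^\beta)-\nu\sigma\sqrt{2(\log J)/H}.$$

Then $\lambda_0\le C$ and $\lambda_1-\lambda_0=(\Gamma-\nu\sigma z_1)/\sqrt H\ge\tau\nu\sigma/2$. We may therefore choose $\lambda$ from a fixed finite set of rationals so that

$$\lambda_0+\tau\nu\sigma/8\le\lambda\le\lambda_0+\tau\nu\sigma/4 .$$

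For large $n$, the dictionary contains $\psi/\lambda$ for every member of that finite set. We consider the list of $\psi/\lambda$, on the event of Lemma 2.

A jump-free window is a union of jump-free blocks. If its half-width is at most $w_1$, then $T_\psi\le\lambda_0+o(1)<\lambda$, because $w^{\beta+1/2}/\sqrt{\log(1/w)}$ increases with $w$.

Next, $|D_\psi^f(t_j,w_1)|\ge a|\delta_j|-B_1Lw_1^\beta$. Rounding the centre to a multiple of $b$ and adding $\rho$ changes the left side by at most $C(e_n+|\delta_j|b/w_1)$. By the last part of Lemma 2, each of these $J^*$ rounded windows has $T_\psi\ge\lambda_1-o(1)>\lambda$.

The rounded window at $t_j$ is either retained or blocked by an earlier retained window. A blocking window has half-width at most $w_1$, so it contains a jump. That jump is within $6w_1<\Delta$ of $t_j$ and hence equals $t_j$. Thus the retained windows of half-width at most $w_1$ correspond one-to-one to the jumps, and they come first in the list.

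For such a window, (5), (8) and $Lw^\beta\le C\delta$ give $|D^f_\psi|+|D_\psi^\rho|\le Cs_j(w)$. The noise contributes at most $\sqrt2\nu\sigma+o(1)$ to $T_\psi$, whereas $T_\psi>\sqrt2\nu\sigma+\tau\nu\sigma/8$. This proves (9). □

Call this list the *good list*, and let $\mathcal B^*$ be its first $J^*$ windows. From now on we condition on the observations used for $Z$, on the event of Lemma 3. The votes within any one list are then independent, since its doubles are disjoint unions of blocks.

**Lemma 4.** *There is $p=O(1/q)$ such that (i) a listed window with a jump-free double is confirmed with probability at most $p$; (ii) a member of $\mathcal B^*$ is confirmed with probability at least $1-p$.*

*Proof.* Each of $U$ and $V$ equals $f+\zeta+\rho$, where $\rho$ satisfies (5) and $\zeta$ has independent centred block values of variance $q\sigma^2/m$. In particular, $\operatorname{Var}\int\phi\,\zeta\le q\sigma^2\|\phi\|_2^2/n$. Since $K$ annihilates polynomials of degree $d$, we have $|D_K^g(x,w)|\le CLw^\beta$ for every $(\beta,2L)$-smooth $g$.

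(i) Let $w=w^{(\ell)}\le1/\bar N$. Then $\sqrt{nw}\,Lw^\beta=(Nw)^{\beta+1/2}\le1$ and $\sqrt{nw}\,e_n\le1$. Conditionally on $U$, Chebyshev's inequality bounds the probability of confirmation by $Cq/q^2$.

(ii) Let the window contain $t_j$, and write $s_k=s_j(w^{(k)})$. We first note that

$$nw^{(\ell)}s_\ell^2\ge q^4/2. \tag{10}$$

If $\ell=1$, the left side is at least $cq^{-2R}\log n$ by (9). If $\ell>1$, then $w^{(\ell)}>1/(2\bar N)$ and Assumption 3(b) applies.

At $x=t_j-yw$ with $0\le y\le1$, the sum in (8) contributes

$$\sum_{i=0}^d\kappa_{ji}w^i\int_y^1(u-y)^iK(u)\,du$$

to $D_K^f(x,w)$. The integrals are polynomials in $y$ of distinct degrees, so they are linearly independent. For $k\ge1$ we also have $L(w^{(k)})^\beta\le Cq^{-\beta}\delta=o(s_k)$. Hence, for some constant $c_1>0$,

$$\max_{t_j-w^{(k)}\le x\le t_j}|D_K^f(x,w^{(k)})|\ge c_1s_k. \tag{11}$$

Let $I_k=[t_j-3w^{(k-1)},t_j+3w^{(k-1)}]$, which meets the block of no other jump. Consider all intervals $[x-w^{(k)},x+w^{(k)}]\subset I_k$. On them, $\rho$ contributes $o(s_k)$ to $D_K$. By integration by parts, the noise of $U$ contributes at most $C/w^{(k)}$ times the largest absolute partial integral of $\zeta$ over $I_k$. By Kolmogorov's inequality and (10), this bound exceeds $c_1s_k/8$ with probability at most

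$$\frac{Cq\,w^{(k-1)}}{n(w^{(k)})^2s_k^2}\le\frac{Cq^2}{nw^{(k)}s_k^2}\le\frac{C\,2^{k-\ell}}{q^2}.$$

These probabilities sum to $O(q^{-2})$ over $1\le k\le\ell$. Suppose that none of the events occurs.

We show by induction that $|x^{(k)}-t_j|\le w^{(k)}$, which holds for $k=0$. Given the claim for $k-1$, the search range at step $k$ contains the range in (11), and all intervals examined lie in $I_k$. Therefore

$$|D_K^f(x^{(k)},w^{(k)})|\ge\{3c_1/4-o(1)\}s_k .$$

A jump-free interval would give only $o(s_k)$, so the claim holds for $k$.

At $k=\ell$, the voting threshold $q/\sqrt{nw^{(\ell)}}$ is $o(s_\ell)$ by (10). Since $V$ is independent of $U$, Chebyshev's inequality bounds the remaining probability of failure by $Cq/(nw^{(\ell)}s_\ell^2)=O(q^{-3})$. □

**Proof of Theorem 1**

We first show that $\mathcal B^*$ is not refuted. Every objection to it includes a window with a jump-free double. For a single window this holds because $\mathcal B^*$ covers all jumps. For a pair assigned to the member containing $t_j$, both doubles lie within $6w_1<\Delta$ of $t_j$. They are disjoint, so one of them is jump-free.

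Different objections from one list use different windows. By Lemma 4(i), at least half of the first $l$ are sustained with probability at most $2^lp^{l/2}$. Hence

$$\Pr(\mathcal B^*\text{ is refuted})\le M\sum_{l\ge1}(2\sqrt p)^l=O(q^{-1/6}).$$

Now let $\mathcal B$ be an initial segment of size $J^*-k$ with $k\ge1$. Consider the objections to it raised by the windows of $\mathcal B^*$, which come first in the good list. Let $n_0$ of these windows be unassigned, and let $n_B$ be assigned to $B\in\mathcal B$.

If $n_B\ge2$, then $B$ has length at least $\Delta-6w_1\ge4w_1$, so none of those $n_B$ windows is discarded. The number of objections is therefore

$$n_0+\sum_{B\in\mathcal B}\lfloor n_B/2\rfloor\ge(J^*-|\mathcal B|)/2=k/2 .$$

Thus the first $l=\lceil k/2\rceil$ objections of the good list involve only members of $\mathcal B^*$. By Lemma 4(ii), each fails to be sustained with probability at most $2p$, independently. So $\mathcal B$ escapes refutation with probability at most $2^l(2p)^{l/2}$.

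There are at most $M$ initial segments of each size. The probability that some segment of size below $J^*$ escapes is consequently at most

$$2M\sum_{l\ge1}(2\sqrt{2p})^l=O(q^{-1/6}).$$

Outside these two events, $\widehat J=J^*$. Together with Lemma 3, this proves the theorem. □

### 4.2 Proof of Theorem 2

Two lemmas are needed for the lower bound. Let $\varphi$ and $\Phi$ be the standard normal density and distribution function.

**Lemma 5.** *For every $\eta>0$ there are compactly supported $f_0,g_0$ such that $g_0$ is $(\beta,1)$-smooth, $f_0$ is $(\beta,1)$-smooth on each side of zero with a jump of size $1/(1+\eta)$, and $0<\int(f_0-g_0)^2\le E_\beta$.*

*Proof.* Let $(f,g)$ attain $E_\beta$, and put $\alpha=\beta-d$. Take a smooth $\chi_0:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,1/2]$ and to $0$ on $[1,\infty)$. For $S\ge1$, set $\chi(x)=\chi_0\{S^{-1}\log(1\vee|x|)\}$.

We have $|f^{(i)}(x)|\le C(1\vee|x|)^{\beta-i}$ for $i\le d$, and $|\chi^{(i)}(x)|\le CS^{-1}|x|^{-i}\mathbb I(|x|>1)$ for $i\ge1$. So the derivative of $(\chi f)^{(d)}-\chi f^{(d)}$ is bounded by $C|x|^{\alpha-1}/S$, and this difference has $\alpha$-Hölder constant at most $C/S$.

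For $|s|\le|t|$ on the same side of zero,

$$|\chi(t)f^{(d)}(t)-\chi(s)f^{(d)}(s)|\le|t-s|^\alpha+\frac CS(1\vee|s|)^\alpha\log\frac{1\vee|t|}{1\vee|s|}\le\Big(1+\frac{C'}S\Big)|t-s|^\alpha,$$

where we used $\log(1+y)\le y^\alpha/\alpha$. The same bounds hold for $g$ on all of $\mathbb R$. For large $S$, take $(f_0,g_0)=(\chi f,\chi g)/(1+\eta)$. □

**Lemma 6.** *Let $P$ be the standard normal law on $\mathbb R^k$, let $Q_i$ be its shift by $\mu>0$ in coordinate $i$, and let $Q=k^{-1}\sum_iQ_i$. Write $\mathrm{TV}$ for the total variation distance between $P$ and $Q$.*

*(i) If $k\to\infty$ and $\limsup\mu/\sqrt{2\log k}<1$, then $\mathrm{TV}\to0$.*

*(ii) For every $x$,*

$$1-\mathrm{TV}\ge\Phi(x)^{k-1}\int_x^{x+1}\min\{k\varphi(y),\varphi(y-\mu)\}\,dy .$$

*Proof.* Part (i) is classical. By the von Bahr–Esseen inequality,

$$\mathbb E_P|dQ/dP-1|^{1+u}\le Ck^{-u}e^{u(1+u)\mu^2/2},$$

which tends to zero for small fixed $u>0$.

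For (ii), use $1-\mathrm{TV}=\int\min(dP,dQ)$. Restrict the integral to the $k$ disjoint events on which coordinate $i$ lies in $[x,x+1]$ and all others are below $x$. On the $i$th event, use $dQ\ge dQ_i/k$. □

**Proof of Theorem 2–(i)**

Take $R$ at least as large as every order, and let $q=5\vee\lfloor\min(v_n^{1/4},\log\log n)\rfloor$. Assumptions 2 and 3 hold for all $\theta\in\Theta_n$ and large $n$. So does Assumption 4, because $n\delta(\theta)^2\Delta\ge v_n\log n$ and $n\Delta\ge n^{c_0}$. Apply Theorem 1 to each of the finitely many orders. □

**Proof of Theorem 2–(ii)**

We pass to subsequences freely.

First suppose that $v_n\not\to\infty$. We use a two-point argument of the kind in Low (1997). There are $C_1$ and $\theta_1,\theta_2\in\Theta_n$ with

$$\delta(\theta_1)\le\delta:=\sqrt{C_1\bar N/n},\qquad N(\theta_2)\ge\bar N/2 .$$

The step $f=\delta\,\mathbb I(t\ge1/2)$ belongs to the class of $\theta_1$.

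Let $g(t)=\delta\,g_*\{(t-1/2)/s\}$, where $g_*$ is smooth and increases from $0$ to $1$ on $[-1,1]$, and $s=C_2/\bar N$. For large $C_2$, this ramp satisfies the smoothness and slope bounds of $\theta_2$, and it has no jump. Yet

$$\sum_i(f-g)^2(i/n)\le\delta^2(2ns+1)=O(1).$$

The total variation distance between the two Gaussian laws is thus bounded away from one, which rules out consistency.

Now suppose that $v_n\to\infty$ and $\liminf r_n<1$. Then some $\theta=(\beta,L)\in\Theta_n$, with $\beta$ fixed, has $\delta(\theta)\le(1-\tau)\delta^\circ$ for a fixed $\tau>0$. Since $v_n\bar N\le n(\delta^\circ)^2\le CN\log n$, we get $N\ge\bar N/\log n\ge J$. We may assume that $\log J/\log N\to\gamma\in[0,1]$.

Fix a small $\eta>0$, take $(f_0,g_0)$ from Lemma 5, and define $s$ by

$$nL^2s^{2\beta+1}\int(f_0-g_0)^2=(1-\eta)^2\sigma^2z^2 .$$

Then $s=N^{-1+o(1)}$. The rescaled bump $Ls^\beta f_0(\cdot/s)$ has a jump of size at least $(1-\eta)\delta^\circ/(1+\eta)\ge\delta(\theta)$.

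Let $G=\lfloor N^{(1-\eta)\gamma}\rfloor$. Either $G=1$ or $G=o(J)$, so $G\le J$ and $\Delta\le1/(4G)$. Cut $[1/4,3/4]$ into $2G$ equal intervals, and call every second one a *group*. In each group place $k=N^{1+o(1)}/G$ sites, at multiples of $1/n$. Keep them at least $C_3s$ from each other and from the ends of the group.

Put the bump $Ls^\beta g_0(\cdot/s)$ at every site. Independently in each group, with probability $1/2$, replace it by $Ls^\beta f_0(\cdot/s)$ at one uniformly chosen site.

For large $C_3$, every resulting curve belongs to the class of $\theta$. The Hölder condition between different bumps holds because their $d$th derivatives are $O(Ls^{\beta-d})$ and their supports are far enough apart. For $\beta>1$, the slopes are at most $N^{3/2+o(1)}/\sqrt n$, which is allowed. The jumps are at least $\Delta$ from each other and from the ends of $[0,1]$.

The differences between the two bumps have disjoint supports, and $ns\to\infty$. By sufficiency, the groups are independent copies of the problem $P$ versus $Q$ in Lemma 6, with $\mu=\{1-\eta+o(1)\}z$. The number of jumps is the number of groups drawn from $Q$.

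Let $\pi_i$ be the posterior probability of $Q$ in group $i$. Either parity of $J^*$ has posterior probability at most $(1+\prod_i|1-2\pi_i|)/2$. The $\pi_i$ are independent and $\mathbb E|1-2\pi_i|=\mathrm{TV}$. Every estimator is therefore correct with average probability at most $(1+\mathrm{TV}^G)/2$. It remains to show that $\mathrm{TV}^G\to0$.

If $\gamma=0$, this is Lemma 6(i). If $\gamma>0$, take $x=(1-\eta)\sqrt{2\log N}$. For small $\eta$,

$$k\{1-\Phi(x)\}\le N^{1-(1-\eta)\gamma-(1-\eta)^2+o(1)}\to0,$$

so $\Phi(x)^{k-1}\to1$. Lemma 6(ii) then gives

$$G(1-\mathrm{TV})\ge N^{o(1)}\min\big\{N^{1-(1-\eta)^2},\;N^{\eta(1-\eta)\gamma}\big\}\to\infty .$$

Hence $\mathrm{TV}^G\to0$, and along the subsequence every estimator has maximal error probability at least $1/2-o(1)$. □
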